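# Superquadratic Lower Bounds for Robust Sparse Mean Estimation under Bounded Covariance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust sparse mean estimation asks for the $k$-sparse mean of a distribution on $\mathbb R^d$ when an $\epsilon$ fraction of the data is corrupted. If the covariance is bounded, $O(k\log d/\epsilon)$ samples suffice for the optimal error $O(\sqrt\epsilon)$. Polynomial-time estimation is possible with $O(k^2\log d/\epsilon)$ samples, and known lower bounds match this quadratic dependence on $k$. However, the algorithm also needs a bounded fourth moment along every axis, and it has been open whether this assumption can be removed. We show that, in the statistical query model, it cannot. Under bounded covariance alone, every algorithm that makes polynomially many queries needs the accuracy of more than $k^{17/8}/\epsilon$ samples. The proof builds distributions whose coordinates tend to be large together, on samples that can be recognized only with a table too long to guess. Finally, we extend the bound, with exponent $2.12$, to distributions with identity covariance and bounded axis-wise moments of order $2.01$.

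**Key words:** Robust Statistics, Sparse Mean Estimation, Heavy Tails, Statistical Queries, Information-Computation Gaps

## 1. Introduction

In robust sparse mean estimation (RSME) under bounded covariance, the data follow

$$
\text{(RSME)}\qquad P=(1-\epsilon)G+\epsilon B,\qquad \|\boldsymbol\mu_G\|_0\le k,\qquad \operatorname{Cov}(G)\preceq \boldsymbol I_d, \tag{1}
$$

where $G$ is the inlier distribution on $\mathbb R^d$, $\boldsymbol\mu_G$ is its mean, $B$ is arbitrary, and $\epsilon\in(0,1/2)$. An algorithm has *error* $\alpha$ if, on every instance, its output satisfies $\|\widehat{\boldsymbol\mu}-\boldsymbol\mu_G\|_2\le\alpha$ with probability at least $2/3$.

Bounded covariance is the standard model of heavy tails. For small $\epsilon$, the best possible error is $\Theta(\sqrt\epsilon)$. The usual benchmark for the sample size of an efficient estimator is $k^2$, up to logarithmic factors. We ask whether this benchmark can be met on the whole class (1), and answer no for statistical query algorithms.

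### 1.1. Relevant Literature

Three lines of work bear on this question.

**Statistical Rates:** If running time is ignored, error $O(\sqrt\epsilon)$ is attainable with $O(k\log(ed/k)/\epsilon)$ samples [4, 13]; see [6, Fact 1.2]. No moment beyond the second is needed.

**Efficient Algorithms:** Balakrishnan et al. [1] used a semidefinite relaxation of sparse PCA to handle Gaussian inliers with about $k^2\log d$ samples. Sum-of-squares methods give smaller error under higher-moment assumptions [5].

The closest work is by Diakonikolas, Kane, Lee and Pensia [6, Theorem 1.3]. They obtain error $O(\sqrt\epsilon)$ in polynomial time from $O(k^2\log d/\epsilon)$ samples, provided that $\mathbb E_G(x_i-\mu_i)^4=O(1)$ for every $i$. They explain that their truncation step can fail without this condition, which leaves open whether another method could avoid it. The recent faster algorithms of Iakovidis and Pensia [10] also use axis-wise fourth moments for heavy-tailed data.

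**Computational Lower Bounds:** Diakonikolas, Kane and Stewart [7] proved that efficient statistical query (SQ) algorithms need the accuracy of $k^{2-\delta}$ samples for every $\delta>0$. Brennan and Bresler [2] obtained the quadratic barrier by reduction from a variant of planted clique. Both results use Gaussian inliers, for which the exponent $2$ is attained. To our knowledge, no larger exponent has been published for (1).

### 1.2. Summary of Contributions

Outliers that cancel a sparse mean leave behind covariances of order $1/k$. With bounded fourth moments, $k^2$ samples reveal these covariances. Without them, the product of two coordinates can have polynomially large variance. The difficulty for a lower bound is that an algorithm may discard the samples that cause this variance. We make those samples hard to recognize, and obtain the following results.

(i) Every SQ algorithm for (1) with polynomially many queries and error $O(\sqrt\epsilon)$ needs the accuracy of more than $k^{17/8}/\epsilon$ samples (Theorem 1). Hence no SQ algorithm extends the guarantee of [6] to all distributions with bounded covariance.

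(ii) The bound persists for any constant error when $\epsilon$ is fixed, and for error $k^{1/4000}\sqrt\epsilon$ when $\epsilon$ is small.

(iii) A superquadratic bound holds even if the covariance is exactly the identity and every coordinate has a bounded moment of order $2.01$ (Theorem 2).

**Table 1.** Sample size for fixed small $\epsilon$, ignoring logarithmic factors

| Inliers | Algorithms | Sample size | Reference |
|---|---|---|---|
| Bounded covariance | Unrestricted | $k$ suffices | [4, 13] |
| Bounded covariance and axis-wise fourth moments | Polynomial time | $k^2$ suffices | [6] |
| Gaussian | Polynomial SQ | $k^{2-\delta}$ needed | [7] |
| Bounded covariance | Polynomial SQ | $k^{17/8}$ needed | Theorem 1 |
| Identity covariance, axis-wise moments of order $2.01$ | Polynomial SQ | $k^{2.12}$ needed | Theorem 2 |

*Organization:* Section 2 constructs the hard distributions, and Section 3 bounds their correlations. Section 4 derives the lower bound, Section 5 extends it, and Section 6 concludes. Routine proofs are in Appendix A.

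*Notation:* Vectors and matrices are in bold, and $[n]=\{1,\dots,n\}$. We write $\operatorname{avg}$ for a uniform average, $\|X\|_{L^j}=(\mathbb E|X|^j)^{1/j}$, and $\|\cdot\|$ for the operator norm. We set $0/0=0$. An integer $D\ge1$ is fixed throughout, and $k$ is sufficiently large in terms of $D$. Asymptotic notation refers to $k\to\infty$, with constants that depend only on $D$.

## 2. A Hard Family of Distributions

Choose an integer $N$ so large that $L:=(\ln N)/15$ satisfies

$$
L\ge 6000,\qquad e^{5L/7}\ge 4\cdot10^4DL^2. \tag{2}
$$

In particular, $N\ge400D^3$. Define

$$
A=N^{10^7},\qquad \Omega=[7]^A,\qquad \tau=\sqrt{L/|\Omega|},\qquad M=|\Omega|N^A,\qquad j=2DM/N .
$$

These quantities depend only on $D$, and $j$ is an even integer. We use $m=\lfloor \ln k/(102L)\rfloor$ independent copies of a block of constant size. With $\Lambda:=Lm$, we have

$$
e^{102\Lambda}\le k\le e^{103\Lambda}. \tag{3}
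$$

### 2.1. One Block

A block consists of independent uniform *seeds* $s_{iq}\in[N]$, for $(i,q)\in[A]\times[7]$, and an independent standard Gaussian vector $\boldsymbol y\in\mathbb R^\Omega$.

We call the elements of $\Omega$ *slots*. Slot $t$ reads $A$ of the seeds, which form its *address*

$$
\boldsymbol s(t)=(s_{i,t_i})_{i\in[A]}\in[N]^A.
$$

Thus every seed is read by exactly $|\Omega|/7$ slots. Evaluating functions on overlapping parts of one seed is familiar from Nisan and Wigderson [12].

A *table* is a map $f:\Omega\times[N]^A\to\{\pm1\}$, so it has $M$ entries. It defines the vector $\boldsymbol g$ with

$$
g_t=f(t,\boldsymbol s(t))\,y_t .
$$

For each fixed $f$, the vector $\boldsymbol g$ is standard Gaussian and independent of the seeds.

A *letter* is a triple $e=(i,q,c)\in\mathcal E:=[A]\times[7]\times[N]$, and $i$ is its *direction*. For such a letter, let

$$
I_e=\{t\in\Omega:t_i=q\},\qquad \gamma_e=N\,\mathbb 1[s_{iq}=c],\qquad
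\boldsymbol u_e=28\tau\boldsymbol 1_{I_e},\qquad \boldsymbol v_e=35\tau\boldsymbol 1_{I_e}-5\tau\boldsymbol 1 .
$$

Since $|I_e|=|\Omega|/7$, direct calculation gives

$$
\|\boldsymbol u_e\|_2^2=112L,\qquad \|\boldsymbol v_e\|_2^2=150L,\qquad \boldsymbol u_e^\top\boldsymbol v_e=120L. \tag{4}
$$

Moreover, $\boldsymbol v_e^\top\boldsymbol v_{e'}=0$ for letters of different directions, and $\operatorname{avg}_e\boldsymbol v_e=\boldsymbol 0$. Define

$$
\phi_e=\gamma_e\exp(\boldsymbol u_e^\top\boldsymbol g-56L),\qquad
\psi_e=\gamma_e\exp(\boldsymbol v_e^\top\boldsymbol g-75L),\qquad
r=\operatorname{avg}_e\psi_e .
$$

The function $\phi_e$ will set the variance of a coordinate, and $\psi_e$ will set its conditional mean.

The function $\phi_e$ depends on $f$ only through the entries $(t,\boldsymbol p)$ with $t_i=q$ and $p_i=c$. We call these $M/(7N)$ entries the *view* of $e$. In contrast, $\psi_e$ also depends on every entry of every slot outside $I_e$.

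**Lemma 1.** *For every table, the following hold:*

*(i) $\mathbb E\phi_e=\mathbb E\psi_e=1$ and $\mathbb E\psi_e^2=e^{165L}$. If $e,e'$ have different directions, then $\mathbb E\psi_e\psi_{e'}=1$.*

*(ii) For every $x:\mathcal E\to\mathbb R$,*
$$\mathbb E\big(\operatorname{avg}_e x(e)(\psi_e-1)\big)^2\le A^{-1}e^{165L}\operatorname{avg}_ex(e)^2 .$$

*(iii) $r\ge e^{-75L}$ and $\mathbb E\ln r>-1$.*

*(iv) The law of $(\phi_e,\psi_e,r)$ does not depend on $e$, and $\mathbb E[\psi_e/r]=1$.*

*Proof.* See Appendix A.1. ∎

### 2.2. Many Blocks

Let $\xi$ collect the seeds and Gaussian vectors of $m$ independent blocks, and let $\boldsymbol f=(f_1,\dots,f_m)$ be their tables. For a *word* $w\in\mathcal E^m$, let $\Phi_w$, $\Psi_w$ and $R$ be the products over the blocks of the corresponding functions $\phi$, $\psi$ and $r$. Then $\operatorname{avg}_w\Psi_w=R$. The view of a word consists of the views of its $m$ letters.

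We normalize and truncate $\Psi_w$ by setting

$$
h_w=\frac{\Psi_w}{R}\,\mathbb 1\big[R\ge e^{-m},\ \Psi_w^2\le e^{101.4\Lambda}\Phi_w\big].
$$

By (2) and (3),

$$
0\le h_w\le e^m\Psi_w,\qquad h_w^2\le k\,e^{-\Lambda/2}\,\Phi_w. \tag{5}
$$

The joint law of these functions is the same for all $\boldsymbol f$. The next lemma shows that the truncation removes little mass, and selects the $k$ words that we use.

**Lemma 2.** *We have $1/2\le\mathbb Eh_w\le1$ for every word $w$. There are words $w_1,\dots,w_k$ such that:*

*(i) any two of them have the same direction in at most $10^{-5}m$ blocks;*

*(ii) the covariance matrix of $\boldsymbol h=(h_{w_1},\dots,h_{w_k})$ has norm at most $k/N$.*

*Proof.* See Appendix A.2. ∎

Fix these words, and write $\Phi_a,\Psi_a,h_a$ for the functions of $w_a$.

### 2.3. The Distributions

The coordinates of $\mathbb R^d$ are indexed by triples $\iota=(a,\ell,\nu)$. Here $a\in[k]$, $\ell$ assigns signs to the view of $w_a$, and $\nu\in[k]$ is a copy number. Hence

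$$
d=k^2\,2^{mM/(7N)},\qquad \ln d\le mM/N . \tag{6}
$$

Let $\Phi_{a,\ell}$ denote $\Phi_a$ computed from any tables that extend $\ell$. Given $\xi$ and a sign vector $\boldsymbol\sigma\in\{\pm1\}^d$, define $\boldsymbol z\in\mathbb R^d$ by

$$
z_\iota=\sigma_\iota\sqrt{\Phi_{a,\ell}(\xi)}.
$$

Under the reference law $Z_0$, the signs are uniform and independent of $\xi$.

A hypothesis is a tuple $\theta=(\boldsymbol f,\nu_1,\dots,\nu_k)$. It selects the $k$ coordinates

$$
\iota_a=(a,\ \boldsymbol f\text{ restricted to the view of }w_a,\ \nu_a),\qquad a\in[k].
$$

Put $\eta_a=h_a/\sqrt{k\Phi_a}$, computed from $\boldsymbol f$. By (5), $0\le\eta_a\le e^{-\Lambda/4}$.

For $|\beta|\le e^{\Lambda/4}$, the law $Z_{\theta,\beta}$ keeps the distribution of $\xi$. Given $\xi$, the signs are independent, $\sigma_{\iota_a}$ has mean $\beta\eta_a$, and all other signs are uniform.

**Proposition 1.** *Under $Z_0$, the vector $\boldsymbol z$ has mean zero and covariance $\boldsymbol I_d$. Under $Z_{\theta,\beta}$, it has mean $\beta\boldsymbol\mu_\theta$ and covariance $\boldsymbol I_d+\beta^2\boldsymbol\Delta_\theta$. Both $\boldsymbol\mu_\theta$ and $\boldsymbol\Delta_\theta$ are supported on the selected coordinates, and*

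$$
\tfrac12\le\|\boldsymbol\mu_\theta\|_2\le1,\qquad \|\boldsymbol\Delta_\theta\|\le 1/N,\qquad \max_{\iota,\iota'}|(\boldsymbol\Delta_\theta)_{\iota\iota'}|\le k^{-0.999}.
$$

*Proof.* Under either law, $\mathbb Ez_\iota^2=1$ and the coordinates are independent given $\xi$. Under $Z_{\theta,\beta}$, we have $\mathbb E[z_{\iota_a}\mid\xi]=\beta h_a/\sqrt k$. All other conditional means vanish. Hence, on the selected coordinates,

$$
\boldsymbol\mu_\theta=\frac{\mathbb E\boldsymbol h}{\sqrt k},\qquad
\boldsymbol\Delta_\theta=\frac1k\operatorname{Cov}(\boldsymbol h)-\frac1k\operatorname{Diag}(\mathbb Eh_1^2,\dots,\mathbb Eh_k^2).
$$

Lemma 2 gives the bounds on $\|\boldsymbol\mu_\theta\|_2$. By Lemma 2 and (5), $\boldsymbol\Delta_\theta$ is a difference of two positive semidefinite matrices of norm at most $1/N$.

Its diagonal entries have magnitude at most $1/k$. For $a\ne b$, Lemma 1(i), Lemma 2(i) and (5) give

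$$
0\le\mathbb Eh_ah_b\le\exp(2m+165\cdot10^{-5}\Lambda)\le k^{0.001},
$$

which bounds the remaining entries. ∎

## 3. Correlation Analysis

In this section, $\theta$ and $\theta'$ are independent and uniform, and primes mark quantities computed from $\theta'$. We show that a pair of coordinates selected by both hypotheses contributes polynomially less than $k^{-2}$ to their correlation.

### 3.1. Agreement between Two Tables

Let $\lambda=100\tau^2$. For $U\subseteq\Omega$ and a table $F$, define

$$
W_U(F)=\mathbb E_{\boldsymbol s}\exp\Big(\lambda\sum_{t\in U}F(t,\boldsymbol s(t))\Big).
$$

We will take $F=ff'$, so that $W_U$ measures the benefit of guessing table entries correctly. It can be as large as $e^{100L}$. Nevertheless, its $L^j$ norm is bounded by an absolute constant, although $j$ is $14D$ times the size of a view.

**Lemma 3.** *If $F$ is a uniform table, then $\|W_U\|_{L^j}\le e^6$ for every $U\subseteq\Omega$.*

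*Proof.* Draw independent seed arrays $\boldsymbol s^1,\dots,\boldsymbol s^j$. Let $n_l(t,\boldsymbol p)$ count how many of the first $l$ arrays give slot $t$ the address $\boldsymbol p$. Averaging over $F$ yields

$$
\mathbb EW_U^j=\mathbb E\Pi_j,\qquad \Pi_l:=\prod_{t\in U}\prod_{\boldsymbol p\in[N]^A}\cosh\big(\lambda n_l(t,\boldsymbol p)\big).
$$

For $x\ge0$, we have $(\ln\cosh x)'\le\min\{1,x\}$. Thus raising a count from $n$ to $n+1$ multiplies the product by at most $\exp(\min\{\lambda,\lambda^2(n+1)\})$.

Condition on the first $l<j$ arrays. Call an entry *crowded* if its count is at least

$$
n_0:=\frac{|\Omega|}{2\cdot10^4L^2}\ge1.
$$

Visiting an entry that is not crowded multiplies the product by at most $\exp(2\lambda^2n_0)=e^{1/|\Omega|}$. Let $C_t$ indicate that the next array sends slot $t$ to a crowded entry. Then

$$
\Pi_{l+1}\le e\,\Pi_l\prod_{t\in U}e^{\lambda C_t}.
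$$

Each slot has at most $j/n_0$ crowded entries, and its next address is uniform. By (2),

$$
\mathbb P(C_t=1)\le\frac{j}{n_0N^A}=\frac{4\cdot10^4DL^2}{N}\le e^{-100L/7}.
$$

We now use Finner's inequality [9]. It states that if nonnegative functions $X_t$ depend on independent variables, and each variable is read by at most $\kappa$ of the functions, then

$$
\mathbb E\prod_tX_t\le\prod_t(\mathbb EX_t^\kappa)^{1/\kappa}.
$$

Here $\kappa=|\Omega|/7$, so $\lambda\kappa=100L/7$ and $\mathbb Ee^{\lambda\kappa C_t}\le2$. Therefore, $\mathbb E\prod_{t\in U}e^{\lambda C_t}\le2^7$.

Each array thus multiplies the expectation by at most $2^7e<e^6$. Since $\Pi_0=1$, the result follows. ∎

### 3.2. Shared Coordinates

If $\theta$ and $\theta'$ select the same coordinate $\iota_a$, their tables agree on the view of $w_a$. In particular, $\Phi_a=\Phi_a'$.

**Lemma 4.** *For $a\ne b$, there are nonnegative functions $K_{ab}$ and $K_a$ of $(\boldsymbol f,\boldsymbol f')$ with the following properties:*

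*(i) $\|K_{ab}\|_{L^j}\le e^{-13.4\Lambda}$. If the tables agree on the views of $w_a$ and $w_b$, then*
$$\mathbb E_\xi[\eta_a\eta_a'\eta_b\eta_b']\le k^{-2}K_{ab}.$$

*(ii) $\|K_a\|_{L^j}\le e^{\Lambda}$. If the tables agree on the view of $w_a$, then*
$$\mathbb E_\xi[\eta_a\eta_a']\le k^{-1}K_a.$$

*The norms are taken over independent uniform tables, without conditioning.*

*Proof.* **Part (i).** By (5),

$$
k^2\,\mathbb E_\xi[\eta_a\eta_a'\eta_b\eta_b']\le e^{4m}\,\mathbb E_\xi\frac{\Psi_a\Psi_a'\Psi_b\Psi_b'}{\Phi_a\Phi_b}.
$$

The last expectation factors over the blocks. Consider one block, with letters $e_1,e_2$, and put $F=ff'$ and $F_t=F(t,\boldsymbol s(t))$. Since $g_t'=F_tg_t$, its integrand is

$$
\gamma_{e_1}\gamma_{e_2}\exp(\boldsymbol x^\top\boldsymbol g-188L),\qquad
x_t=(1+F_t)(\boldsymbol v_{e_1}+\boldsymbol v_{e_2})_t-(\boldsymbol u_{e_1}+\boldsymbol u_{e_2})_t .
$$

When $\gamma_{e_1}\gamma_{e_2}\ne0$, every slot in $I_{e_1}\cup I_{e_2}$ reads an entry in one of the two views, so it has $F_t=1$. Consequently,

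$$
x_t=\begin{cases}
64\tau, & t\text{ lies in both of }I_{e_1},I_{e_2},\\
22\tau, & t\text{ lies in exactly one of them},\\
-10\tau(1+F_t), & t\in U:=\Omega\setminus(I_{e_1}\cup I_{e_2}).
\end{cases}
$$

Suppose first that the directions differ. The three cases then cover fractions $1/49$, $12/49$ and $36/49$ of the slots. Since $(1+F_t)^2=2(1+F_t)$,

$$
\tfrac12\|\boldsymbol x\|_2^2-188L
=\frac{4096+12\cdot484+36\cdot200}{98}L-188L+\lambda\sum_{t\in U}F_t
=-\frac{660}{49}L+\lambda\sum_{t\in U}F_t .
$$

No slot of $U$ reads the two seeds that determine $\gamma_{e_1}$ and $\gamma_{e_2}$, and $\mathbb E\gamma_{e_1}\gamma_{e_2}=1$. Integrating over $\boldsymbol g$ and then over the seeds shows that the block contributes exactly

$$
e^{-660L/49}\,W_U(F).
$$

If the directions coincide, we use $|x_t|\le64\tau$ and $\mathbb E\gamma_{e_1}\gamma_{e_2}\le N$. The block then contributes at most $e^{2000L}$.

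For all pairs of tables, define $K_{ab}$ as $e^{4m}$ times the product of these block expressions. The tables $F$ of different blocks are independent and uniform. Lemma 2(i) and Lemma 3 give

$$
\ln\|K_{ab}\|_{L^j}\le4m+\Big(6-\frac{660}{49}L\Big)(1-10^{-5})m+2000\cdot10^{-5}\Lambda\le-13.4\Lambda .
$$

**Part (ii).** With one letter $e$, the integrand is $\gamma_e\exp(\boldsymbol x^\top\boldsymbol g-94L)$. Here $x_t=32\tau$ on $I_e$, and $x_t=-5\tau(1+F_t)$ on $U=\Omega\setminus I_e$. The block contributes

$$
e^{4L/7}\,\mathbb E_{\boldsymbol s}\exp\Big(\frac\lambda4\sum_{t\in U}F_t\Big)\le e^{4L/7}W_U(F)^{1/4},
$$

by Jensen's inequality. Let $K_a$ be $e^{2m}$ times the product of the right-hand sides. Lemma 3 gives $\|K_a\|_{L^j}\le e^{4m+4\Lambda/7}\le e^\Lambda$. ∎

### 3.3. Correlation of Mixtures

For laws $P_\theta$ with square-integrable densities with respect to a law $Q$, define

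$$
\chi(\theta,\theta')=\mathbb E_Q\Big[\frac{dP_\theta}{dQ}\frac{dP_{\theta'}}{dQ}\Big]-1 .
$$

We regard $Z_0$ and $Z_{\theta,\beta}$ as laws of $(\xi,\boldsymbol\sigma)$. Revealing these variables can only help an algorithm.

**Proposition 2.** *Let $\beta$ be a random variable with mean zero and $|\beta|\le\bar\beta\le e^{\Lambda/4}$. The correlation $\chi_0$ of the mixtures $\mathbb E_\beta Z_{\theta,\beta}$ with respect to $Z_0$ satisfies*

$$
\|\chi_0\|_{L^j}=O\big(\bar\beta^4k^{-2}e^{-13.4\Lambda}\big).
$$

*Proof.* The density of the mixture is $\mathbb E_\beta\prod_{a}(1+\beta\eta_a\sigma_{\iota_a})$. Let $\mathcal I=\{a:\iota_a=\iota_a'\}$. Expanding in the signs and using $\mathbb E\beta=0$ gives

$$
\chi_0=\sum_{T\subseteq\mathcal I,\ |T|\ge2}\big(\mathbb E\beta^{|T|}\big)^2\;\mathbb E_\xi\prod_{a\in T}\eta_a\eta_a' .
$$

The set $\mathcal I$ is contained in $\mathcal J=\{a:\nu_a=\nu_a'\}$, which is independent of the tables. The size $J=|\mathcal J|$ is binomial with parameters $k$ and $1/k$. Hence $\mathbb EC^J\le e^C$ for every $C\ge1$.

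Since $\bar\beta^2\eta_a\eta_a'\le1$, we may bound each term using only two of its factors. Lemma 4 then yields

$$
0\le\chi_0\le2^J\,\bar\beta^4k^{-2}\sum_{\{a,b\}\subseteq\mathcal J}K_{ab}.
$$

Conditioning on $\mathcal J$ and applying the triangle inequality gives

$$
\|\chi_0\|_{L^j}\le\|4^J\|_{L^j}\,\bar\beta^4k^{-2}e^{-13.4\Lambda}.
$$

The first factor is $O(1)$, because $j$ depends only on $D$. ∎

## 4. The Statistical Query Lower Bound

An SQ algorithm accesses $P$ through the oracle $\mathrm{VSTAT}(n)$ of Feldman et al. [8]. For a query $\varphi:\mathbb R^d\to[0,1]$ with mean $p=\mathbb E_P\varphi$, the oracle may return any number within

$$
\max\big\{1/n,\ \sqrt{p(1-p)/n}\big\}
$$

of $p$. This is the accuracy of an average of $n$ samples. Queries may be adaptive and randomized, and computation between queries is unrestricted.

The following lemma is a standard moment criterion; compare [8] and Brennan et al. [3].

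**Lemma 5.** *Suppose that $Q$ is an instance of (1) with inlier mean zero, and that each $P_\theta$ is an instance whose inlier mean has norm greater than $2\alpha$. Let $\chi$ be their correlation, computed on any space of which the observation is a fixed function. If*

$$
q\,\big(2n\|\chi\|_{L^j}\big)^{j/2}<1/3,
$$

*then no algorithm making $q$ queries to $\mathrm{VSTAT}(n)$ has error $\alpha$ on all these instances.*

*Proof.* See Appendix A.3. ∎

By (6), $d^D\le e^{mj/2}$. Thus the condition of Lemma 5 holds for $q=d^D$ as soon as

$$
2n\|\chi\|_{L^j}\le e^{-\Lambda/5}. \tag{7}
$$

**Theorem 1.** *For every integer $D\ge1$, there is a constant $C_D$ such that, for every $k\ge C_D$, the following holds in some dimension $d\le k^{C_D}$. Let $\epsilon\in(0,1/2)$ and*

$$
\alpha=\min\{D,\ k^{1/4000}\sqrt\epsilon\},\qquad n\le k^{17/8}/\epsilon .
$$

*No algorithm that makes at most $d^D$ queries to $\mathrm{VSTAT}(n)$ solves RSME (1) with error $\alpha$.*

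*Proof.* The bound on $d$ follows from (6). The rest of the proof has three steps.

**Step 1: The instances.** Set

$$
\zeta=\min\{1,400\alpha^2\},\qquad \beta_+=\frac{20\alpha}{\sqrt\zeta}=\max\{1,20\alpha\},\qquad \beta_-=-\beta_+\frac{\zeta-\epsilon}{\epsilon}.
$$

Since $\sqrt\epsilon\le\alpha\le k^{1/4000}\sqrt\epsilon$, we have $2\epsilon\le\zeta\le400k^{1/2000}\epsilon$.

Let $\beta$ equal $\beta_-$ with probability $\epsilon/\zeta$, and $\beta_+$ otherwise. Then $\mathbb E\beta=0$, and

$$
|\beta|\le\bar\beta:=8000Dk^{1/2000}\le e^{\Lambda/4}.
$$

A draw from $P_\theta$ equals $\boldsymbol 0$ with probability $1-\zeta$. Otherwise, we draw $\beta$, draw $\boldsymbol z$ under $Z_{\theta,\beta}$, and output $\boldsymbol z/(2\sqrt\zeta)$.

Define $Q$ in the same way using $Z_0$. It has mean zero and covariance $\boldsymbol I_d/4$, so it is an instance of (1).

**Step 2: The inliers.** Declare the draws with $\beta=\beta_-$ to be outliers. They have probability exactly $\epsilon$. An inlier comes from $Z_{\theta,\beta_+}$ with probability

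$$
\pi=\frac{\zeta-\epsilon}{1-\epsilon}\in[\zeta/2,\zeta],
$$

and equals $\boldsymbol 0$ otherwise. By Proposition 1, the inlier covariance is

$$
\frac{\pi}{4\zeta}\Big(\boldsymbol I_d+\beta_+^2\boldsymbol\Delta_\theta+(1-\pi)\beta_+^2\boldsymbol\mu_\theta\boldsymbol\mu_\theta^\top\Big)\preceq\frac34\boldsymbol I_d .
$$

Here we used $\beta_+^2\le400D^2\le N$, and the fact that either $\pi=1$ or $\beta_+=1$.

The inlier mean is $k$-sparse, and its norm is

$$
\frac{\pi\beta_+\|\boldsymbol\mu_\theta\|_2}{2\sqrt\zeta}\ge\frac{\sqrt\zeta\,\beta_+}{8}=\frac52\alpha .
$$

**Step 3: The correlation.** We also reveal which branch produced the draw. Then $\chi=\zeta\chi_0$. Proposition 2 and (3) give

$$
2n\|\chi\|_{L^j}=O\big(k^{1/8+5/2000}e^{-13.4\Lambda}\big)=O\big(e^{-0.26\Lambda}\big),
$$

uniformly in $\epsilon$. Hence (7) holds, and Lemma 5 completes the proof. ∎

Since $\log d=O(\log k)$ in Theorem 1, the question in Section 1 has a negative answer.

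**Corollary 1.** *Fix $\epsilon\in(0,1/2)$ and constants $C,\delta>0$. No SQ algorithm solves RSME (1) with error $C$, for all $k$ and $d$, using polynomially many queries to $\mathrm{VSTAT}(Ck^{17/8-\delta}\log^Cd)$.*

Two remarks clarify the scope of these results.

(i) They are consistent with [6], because our coordinates have polynomially large fourth moments. Indeed, $\mathbb Ez_\iota^4=e^{127\Lambda}\ge k$.

(ii) The hard family and the exponent $C_D$ depend on $D$, whereas the exponent $17/8$ does not. This suffices to rule out every algorithm whose query bound is one polynomial for all $k$ and $d$.

## 5. Extension to Identity Covariance and Higher Moments

One might hope to restore the quadratic rate by assuming that the covariance is known, or that slightly more than two moments are bounded. The next result shows that even both assumptions together are insufficient.

**Theorem 2.** *Fix an integer $D\ge1$ and $\epsilon\in(0,1/2)$. There is a constant $C$ such that, for every $k\ge C$, the following holds in some dimension $d\le k^C$. No algorithm making at most $d^D$ queries to $\mathrm{VSTAT}(k^{2.12})$ solves RSME (1) with error $D$, even under the promise that*

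$$
\operatorname{Cov}(G)=\boldsymbol I_d,\qquad \|x_i-\mu_i\|_{L^{2.01}}\le4\quad\text{for all }i\in[d].
$$

*Proof.* Increasing $D$ strengthens the statement, so assume $D\ge1/\epsilon$.

**Step 1: The instances.** Let $\rho=1$ for inliers and $\rho=-(1-\epsilon)/\epsilon$ for outliers. Then $\mathbb E\rho=0$ and $|\rho|\le D$. Put

$$
\omega=e^{0.18\Lambda},\qquad \beta=10D\omega\rho,\qquad \boldsymbol H_\theta=100D^2\boldsymbol\Delta_\theta .
$$

We have $|\beta|\le\bar\beta:=10D^2\omega\le e^{\Lambda/4}$. By Proposition 1, the matrix $\rho\boldsymbol H_\theta$ has norm at most $1/2$ and entries of magnitude at most $k^{-0.99}$.

Given $\rho$, draw $\boldsymbol z$ under $Z_{\theta,\beta}$, and independently draw $\boldsymbol\varsigma\sim\mathcal N(\boldsymbol 0,\boldsymbol I_d-\rho\boldsymbol H_\theta)$. Output

$$
\boldsymbol x=\frac{\boldsymbol z/\omega+\boldsymbol\varsigma}{\sqrt{1+\omega^{-2}}}.
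$$

The reference law $Q$ uses $Z_0$ and a standard Gaussian $\boldsymbol\varsigma$.

Both $Q$ and the inlier distribution have covariance exactly $\boldsymbol I_d$. The inlier mean is $k$-sparse, with norm at least $5D/\sqrt2>2D$.

By (4),

$$
\mathbb E|z_\iota|^{2.01}=\exp\big((15+56\cdot1.005)\cdot0.005\,\Lambda\big)\le\omega^{2.01}.
$$

Thus each centered coordinate of $\boldsymbol z/\omega$ has $L^{2.01}$ norm at most $2$. Each Gaussian coordinate has variance at most $3/2$, and so has $L^{2.01}$ norm less than $2$. This verifies the moment promise for both laws.

**Step 2: The correlation.** Keep the notation $\mathcal I,\mathcal J,J$ from Proposition 2, and reveal $(\xi,\boldsymbol\sigma,\boldsymbol\varsigma)$. A Gaussian integral gives $\chi+1=\mathbb E_{\rho,\rho'}[XY]$, where

$$
X=\mathbb E_\xi\prod_{a\in\mathcal I}(1+\beta\beta'\eta_a\eta_a'),\qquad
Y=\det\big(\boldsymbol I_d-\rho\rho'\boldsymbol H_\theta\boldsymbol H_{\theta'}\big)^{-1/2}.
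$$

Therefore,

$$
\chi=\chi_0+\mathbb E_{\rho,\rho'}[Y-1]+\mathbb E_{\rho,\rho'}[(X-1)(Y-1)]. \tag{8}
$$

The nonzero eigenvalues of $\rho\rho'\boldsymbol H_\theta\boldsymbol H_{\theta'}$ are unchanged if both matrices are restricted to their common coordinates. There are thus at most $J$ of them, each of modulus at most

$$
\delta:=\min\{1/4,\ J^2k^{-1.98}\}.
$$

Expand $Y$ as a power series in these eigenvalues, and compare it with the series of $(1-\delta)^{-J/2}$. The terms of degree at least $l$ sum in absolute value to at most $2^J(2\delta)^l$. The linear term has mean zero, since $\mathbb E\rho=0$. Hence

$$
|Y-1|\le2^{J+1}\delta,\qquad \big|\mathbb E_{\rho,\rho'}[Y-1]\big|\le2^{J+2}\delta^2 .
$$

Lemma 4(ii) also gives

$$
|X-1|\le2^J\bar\beta^2k^{-1}\sum_{a\in\mathcal J}K_a .
$$

Conditioning on $\mathcal J$ as before, the last two terms of (8) have $L^j$ norm

$$
O\big(k^{-3.96}+k^{-2.98}e^{1.5\Lambda}\big)=O(k^{-2.9}).
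$$

By Proposition 2, $\|\chi_0\|_{L^j}=O(k^{-2}e^{-12.68\Lambda})$. Since $k^{0.12}\le e^{12.36\Lambda}$, condition (7) holds for $n=k^{2.12}$. Lemma 5 completes the proof. ∎

## 6. Conclusion

Under bounded covariance alone, efficient SQ algorithms for robust sparse mean estimation need polynomially more than $k^2$ samples. The statistical sample complexity remains nearly linear in $k$, so heavy tails widen the information-computation gap.

We do not claim that $17/8$ is the optimal exponent, and we have not tried to reduce the very large constants. It remains to find the smallest moment order that permits the quadratic rate, as Theorem 2 and [6] leave the range between $2.01$ and $4$ unresolved. A reduction-based version of the lower bound would also be of interest.

## Appendix A. Proofs

### A.1. Proof of Lemma 1

**Part (i).** We have $\mathbb E\gamma_e=1$ and $\mathbb E\gamma_e^2=N=e^{15L}$. The first identities follow from (4) and the formula $\mathbb E\exp(\boldsymbol x^\top\boldsymbol g)=\exp(\|\boldsymbol x\|_2^2/2)$.

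Letters of different directions use different seeds and orthogonal vectors $\boldsymbol v_e$. Their functions $\psi_e$ are therefore independent.

**Part (ii).** Let $X_i$ be the average of $x(e)(\psi_e-1)$ over the letters of direction $i$. By Part (i), the variables $X_i$ are orthogonal. By Jensen's inequality, $\mathbb EX_i^2$ is at most $e^{165L}$ times the average of $x(e)^2$ over those letters. The claim follows from

$$
\mathbb E\Big(A^{-1}\sum_iX_i\Big)^2=A^{-2}\sum_i\mathbb EX_i^2 .
$$

**Part (iii).** Averaging over $c$ removes the factor $\gamma_e$, so

$$
r=\operatorname{avg}_e\exp(\boldsymbol v_e^\top\boldsymbol g-75L).
$$

Since $\operatorname{avg}_e\boldsymbol v_e=\boldsymbol 0$, Jensen's inequality gives $r\ge e^{-75L}$.

Part (ii) with $x\equiv1$ and Chebyshev's inequality give $\mathbb P(r<1/2)\le4e^{165L}/A$. Hence

$$
\mathbb E\ln r\ge-\ln2-300Le^{165L}/A>-1 .
$$

**Part (iv).** We may permute the directions, permute the seven values within a direction, and relabel the values of a seed. These operations preserve the law of $(\boldsymbol s,\boldsymbol g)$, leave $r$ unchanged, and act transitively on the letters. Thus the law of $(\phi_e,\psi_e,r)$ does not depend on $e$. Since $\operatorname{avg}_e\psi_e/r=1$, every $\psi_e/r$ has mean one. ∎

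### A.2. Proof of Lemma 2

**Step 1: The means.** By Lemma 1(iv), $\mathbb Eh_w\le\mathbb E[\Psi_w/R]=1$.

The expectation of $(\Psi_w/R)\mathbb 1[R\ge e^{-m}]$ is the same for all words. Averaging over $w$ shows that it equals $\mathbb P(R\ge e^{-m})$. This probability tends to one by Lemma 1(iii) and the law of large numbers.

Next, consider the probability measure with density $\Psi_w$. In a block with letter $e$, it makes $\gamma_e=N$ and $\boldsymbol g\sim\mathcal N(\boldsymbol v_e,\boldsymbol I)$. Then

$$
\ln(\psi_e^2/\phi_e)=15L+(2\boldsymbol v_e-\boldsymbol u_e)^\top\boldsymbol g-94L .
$$

By (4), this variable is Gaussian with mean $101L$ and variance $232L$. So the second condition in the definition of $h_w$ reduces the mean by at most

$$
e^m\exp\Big(-\frac{(0.4\Lambda)^2}{464\Lambda}\Big)=e^{m-\Lambda/2900}\le e^{-m}.
$$

Thus $\mathbb Eh_w=1-o(1)$, uniformly in $w$.

**Step 2: The average operator.** Regard $\boldsymbol c_w=h_w-1$ as a vector in $L^2(\xi)$, and give the words the uniform probability measure. The operator

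$$
Tx=\operatorname{avg}_wx(w)\boldsymbol c_w
$$

satisfies $TT^*=\operatorname{avg}_w\boldsymbol c_w\boldsymbol c_w^\top$. Write $T=T_1-T_2$, where $T_1$ has kernel $\Psi_w/R-1$ and $T_2$ has kernel $\Psi_w/R-h_w$.

In one block, the operator $Sx=\operatorname{avg}_ex(e)\psi_e/r$ preserves constants. By Lemma 1(iv), it maps functions of mean zero to functions of mean zero. For such a function,

$$
Sx=r^{-1}\operatorname{avg}_ex(e)(\psi_e-1).
$$

Hence Lemma 1(ii) and (iii) bound the squared norm of $S$ on this subspace by $e^{315L}/A<1$.

Splitting each block into constants and their orthogonal complement shows that $S^{\otimes m}$ obeys the same bound on functions of mean zero. This is the usual tensorization of maximal correlation [15]. Since $T_1$ agrees with $S^{\otimes m}$ on those functions and vanishes on constants,

$$
\|T_1\|^2\le e^{315L}/A .
$$

The kernel of $T_2$ is nonnegative. Its average over $w$ is at most one, and its expectation over $\xi$ is $o(1)$ by Step 1. The Cauchy–Schwarz inequality gives $\|T_2\|^2=o(1)$.

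Together, these bounds yield $\|T\|^2\le1/(6N)$.

**Step 3: Random words.** Choose $w_1,\dots,w_k$ independently and uniformly. By a union bound, Property (i) fails with probability at most

$$
k^2\,2^mA^{-10^{-5}m}=k^2\,2^me^{-1500\Lambda}=o(1).
$$

For Property (ii), the matrix $\operatorname{Cov}(\boldsymbol h)$ is dominated by the Gram matrix of $\boldsymbol c_{w_1},\dots,\boldsymbol c_{w_k}$. That Gram matrix has the same largest eigenvalue as $\sum_a\boldsymbol c_{w_a}\boldsymbol c_{w_a}^\top$; see, e.g., [11, Lemma 1(iii)].

We use the following consequence of the matrix Chernoff bound [14, Theorem 1.1]. If $\boldsymbol X_a$ are independent positive semidefinite matrices of order $p$ and norm at most $b$, then

$$
\mathbb P\Big(\Big\|\sum_a\boldsymbol X_a\Big\|\ge t\Big)\le p\,2^{-t/b}\qquad\text{for }t\ge6\Big\|\sum_a\mathbb E\boldsymbol X_a\Big\|.
$$

We work in the span of all the vectors $\boldsymbol c_w$, so $p\le|\mathcal E|^m$. By (5), we may take $b=2ke^{-\Lambda/2}$. By Step 2, we may take $t=k/N$. Property (ii) therefore fails with probability at most

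$$
|\mathcal E|^m\,2^{-e^{\Lambda/2}/(2N)}=o(1).
$$

Hence some choice of words has both properties. ∎

### A.3. Proof of Lemma 5

Fix a query $\varphi$, and put

$$
p_0=\mathbb E_Q\varphi,\qquad p_\theta=\mathbb E_{P_\theta}\varphi,\qquad \delta_\theta=|p_\theta-p_0|,\qquad V=\operatorname{Var}_Q\varphi .
$$

Suppose that $p_0$ is not a valid answer for $P_\theta$. Then $\delta_\theta>1/n$ and $n\delta_\theta^2>p_\theta(1-p_\theta)$. It follows that

$$
V\le p_0(1-p_0)\le p_\theta(1-p_\theta)+\delta_\theta<2n\delta_\theta^2 .
$$

Let $\ell_\theta=dP_\theta/dQ-1$. Since $j$ is even, the Cauchy–Schwarz inequality in $L^2(Q^{\otimes j})$ gives

$$
\mathbb E_\theta\delta_\theta^j=\big\langle\mathbb E_\theta\ell_\theta^{\otimes j},(\varphi-p_0)^{\otimes j}\big\rangle\le\big(\mathbb E_{\theta,\theta'}\chi^j\big)^{1/2}V^{j/2}.
$$

By Markov's inequality, $p_0$ is invalid with probability at most $(2n\|\chi\|_{L^j})^{j/2}$ over $\theta$. If $V=0$, it is always valid.

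Now run the algorithm, answering every query by its expectation under $Q$. Its queries and output do not depend on $\theta$. If it has error $\alpha$ on $Q$, its output has norm at most $\alpha$ with probability at least $2/3$.

By a union bound, the probability that some answer is invalid for $P_\theta$ is less than $1/3$. Hence, for some $\theta$, with probability greater than $1/3$ all answers are valid and the output has norm at most $\alpha$.

Let the oracle for this $P_\theta$ return the expectation under $Q$ whenever that answer is valid. Since the inlier mean has norm greater than $2\alpha$, the algorithm fails with probability greater than $1/3$. ∎
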